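# Active Imitation Learning with an Additive Cost for the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In active imitation learning, a learner with a simulator asks an expert for actions at individual states and tries to match the expert using few questions. Judah, Fern and Dietterich reduced this problem to i.i.d. active learning. If the policy class has i.i.d. label complexity $N_a(\cdot)$, their reduction finds a stationary policy with regret $\epsilon$ over horizon $T$ using $T\cdot N_a(\epsilon/T^3)$ queries. In this paper, we show that the horizon need not multiply the i.i.d. label complexity. Our first contribution is a black-box reduction that uses
$$\tilde O(dT)+O(\log(T/\epsilon))\cdot N_a\big(\epsilon/(96T^2)\big)$$
queries, where $d$ is the VC dimension or its multiclass analogue. Our second contribution is a pair of lower bounds. The second term is necessary for every class, up to the logarithm, constants in the accuracy, and the confidence parameter. The first is necessary, up to logarithms, already for $d$ thresholds. For binary classes of bounded VC dimension, star number $\mathfrak s$ and Littlestone dimension at least $T/2$, the minimax label complexity is therefore $\tilde\Theta(T+\min\{\mathfrak s,T^2/\epsilon\})$.

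## 1 Introduction

Learning from demonstrations costs the expert one decision for every step of every trajectory. When the horizon is long, most of these decisions may teach the learner nothing new. Active imitation learning lets the learner explore in a simulator and consult the expert only at states of its choosing. The cost of learning is then the number of states labeled.

For i.i.d. data, the savings available from choosing queries are well understood, and it is natural to transfer them by a reduction. The obstacle is that the learner cannot reach the expert's states at time $t$ until it can act correctly at earlier times. Judah et al. (2012) resolve this by extending the correctly imitated prefix one step at a time. Their algorithm RAIL makes $T$ calls to an i.i.d. active learner. Every call must be very accurate, because one wrong action can spoil the rest of an episode.

This can lose the entire benefit of active learning. For example, suppose that the expert uses a threshold rule on a continuous reading, and also behaves exceptionally in at most one of $T$ special situations. On i.i.d. data this class can be learned with about $T$ labels. Paying that price at each time step gives $T^2$, which for constant regret is no better than passive imitation. We show that $\tilde O(T)$ labels suffice.

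Our first contribution is a reduction, *Hierarchical Active Imitation Learning (HAIL)*, that separates making progress from being accurate. Progress is made by inaccurate classifiers, whose actions are checked over windows of length $2,4,8,\ldots$ by other classifiers. This takes $\tilde O(dT)$ labels in total, and only logarithmically many accurate calls remain. Our second contribution is to prove lower bounds corresponding to both costs.

## 2 Related Work

The closest work is that of Judah et al. (2012), later expanded by Judah et al. (2014). Their main theorem gives a stationary policy with regret $\epsilon$ from $T\cdot N_a(\epsilon/T^3,\delta/T)$ queries. For non-stationary policies they obtain $T\cdot N_a(\epsilon/T^2,\delta/T)$ by adapting the forward training algorithm of Ross and Bagnell (2010).

Passive imitation has since been analyzed sharply. Foster et al. (2024) show that, for a finite class $H$, order $T\log|H|/\epsilon$ trajectories suffice, which amounts to $T^2\log|H|/\epsilon$ labels. Li (2026) obtains the optimal dimension-based rate for learning complete autoregressive traces. These bounds do not improve when the class is easy to learn actively. The lower bounds of Foster et al. for interactive learners count labeled episodes on a worst-case class, whereas we count labeled states for a given class.

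Another line of work follows DAgger (Ross et al., 2011) and reduces imitation to online learning. Li and Zhang (2025) use order $\mu T\log|H|/\epsilon$ state labels, where $\mu\le T$ bounds the cost of one wrong action. Sekhari et al. (2023) query selectively and allow noisy experts. Their query bounds multiply an online regression regret by a complexity measure such as the eluder dimension. Our reduction needs only i.i.d. learnability, so it also covers classes such as thresholds, which have no finite mistake bound.

The design of HAIL borrows two ideas. Checking a process over nested windows, and discarding the work that follows an error, is the *rewind-if-error* method of interactive coding (Schulman, 1992; see Ben-Yishai et al., 2019, for a layered scheme). Retraining on the cases that earlier stages leave unresolved is in the spirit of boosting by filtering (Schapire, 1990). Rajaraman et al. (2026) also compose short-horizon learners recursively, for semiautomata and with different feedback. In our setting the simulator cannot be rewound, and each check is itself a learned classifier that acts by veto. To our knowledge, the resulting additive bound is new.

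## 3 Problem Setup and Background

We work with an MDP with a finite action set $A$, rewards $R(s)\in[0,1]$ and horizon $T\ge2$. An episode is a sequence $s_1,a_1,\ldots,s_T,a_T$. The value $V(\pi)$ of a policy is the expectation of $\sum_tR(s_t)$, and $d_\pi$ is the law of $s_t$ for $t$ uniform in $\{1,\ldots,T\}$.

Each state has features $\phi(s)\in\mathcal X$, and $H$ is a class of maps $\mathcal X\to A$. A classifier $h$ defines the stationary policy $s\mapsto h(\phi(s))$, which we write as $h(s)$. The map $\phi$ may be the identity. We consider the realizable case, in which the expert $\pi^*$ belongs to $H$. The regret of $\pi$ is $V(\pi^*)-V(\pi)$. A *mistake* is a step with $a_t\ne\pi^*(s_t)$, whether or not the earlier steps were correct.

The learner can simulate episodes without observing rewards, and can query $\pi^*$ at any state it has seen. We allow a simulated policy to keep memory within an episode, which RAIL does not need. We do not assume that the simulator can be reset to an intermediate state.

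For the i.i.d. problem, let $e(h,D)=\Pr_{x\sim D}[h(x)\ne\pi^*(x)]$. An active learner $L_a(\alpha,\delta,D)$ draws unlabeled points from $D$ and queries at most $N_a(\alpha,\delta)$ of them. With probability at least $1-\delta$ it returns a classifier $h$ with $e(h,D)\le\alpha$, and in that case we say that the call *succeeds*. We may assume that $N_a$ is nonincreasing in $\alpha$. We write $N_a^*$ for the least label complexity of any such learner, allowing outputs outside $H$. A passive learner $L_p$ labels every point that it draws and has label complexity $N_p$.

Logarithms are base 2, and $\tilde O$ hides factors polylogarithmic in $T$, $1/\epsilon$ and $1/\delta$. We make the usual measurability assumptions and use two known results.

First, let $d\ge1$ be the Daniely–Shalev-Shwartz dimension of $H$, which equals the VC dimension when $|A|=2$. There is a passive learner with
$$N_p(\alpha,\delta)=O\Big(\frac{d+\log(1/\delta)}{\alpha}\Big).\tag{1}$$
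This is due to Hanneke (2016) for two actions and to Pabbaraju (2026) in general.

Second, suppose $|A|=2$ and $|H|\ge3$. The *star number* $\mathfrak s$ is the supremum of all $n$ for which there are points $x_1,\ldots,x_n$ and $h_0,\ldots,h_n\in H$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$. Hanneke and Yang (2015) show that, for $\alpha<1/9$ and $\delta<1/3$,
$$\Omega\big(\min\{\mathfrak s,1/\alpha\}\big)\le N_a^*(\alpha,\delta)\le O\big(\min\{\mathfrak s,d/\alpha\}\log(1/\alpha)\big).\tag{2}$$

## 4 Reductions for Active Imitation Learning

We first learn a non-stationary policy with memory, and then convert it into a stationary policy.

### 4.1 Non-Stationary Policies

Forward training commits to every action that it learns, so each of its $T$ classifiers must be accurate. We instead use partial policies that may decline to act. An error that is caught then costs some progress, but does not spoil the episode.

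**Padding.** For the analysis, extend each episode after its $T$ *real* steps by infinitely many *idle* steps. At idle steps, the expert and all classifiers take the same action by convention. A *history* is an initial part of an episode that ends in a state. It is *finished* if it contains at least $T$ actions.

**Controllers.** A *controller* is a deterministic rule that, given the states seen since it was started, either proposes an action or stops for good. Its *run* is the sequence of steps that it takes before stopping. The *length* of a run includes idle steps. We use three operations.

- $\langle h\rangle$ takes the action $h(s)$ at the current state and then stops.
- $C_1;C_2$ runs $C_1$ until it stops, and starts $C_2$ in the state where $C_1$ stopped.
- $C|h$ follows $C$, but stops as soon as $C$ proposes an action different from $h(s)$. That action is not executed.

Thus the run of $C|h$ is an initial part of the run of $C$.

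**Training distributions.** For a distribution $\nu$ over histories, let $\nu C$ be the law of the history at which $C$ stops when started from $\nu$. If every run of $C$ has length at most $\ell$, define $D(\nu,C,\ell)$ as follows. Start from $\nu$, run $C$, and draw $i$ uniformly from $\{1,\ldots,\ell\}$. If the $i$th step of the run exists and is real, return its state. Otherwise return the first state of the episode. For every classifier $h$, this definition gives
$$\mathbb E\big[\text{number of steps in the run of }C\text{ with }h(s)\ne\pi^*(s)\big]\le\ell\cdot e\big(h,D(\nu,C,\ell)\big).\tag{3}$$

**The recursion.** Fix any classifier $h_0$. Given tolerances $\alpha_0,\alpha_1,\ldots$, the procedure $\mathrm{Build}(\nu,k)$ is as follows.

- **(Base, $k=0$)** Learn $h$ to accuracy $\alpha_0$ on $D(\nu,\langle h_0\rangle,1)$. Return $\langle h\rangle$.
- **(Recurse, $k\ge1$)** Let $C_1=\mathrm{Build}(\nu,k-1)$ and $C_2=\mathrm{Build}(\nu C_1,k-1)$, and put $B=C_1;C_2$. Learn $h$ to accuracy $\alpha_k/2^k$ on $D(\nu,B,2^k)$. Return $B|h$.

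**The phases.** HAIL has parameters $\beta\in(0,1/4]$, $\delta\in(0,1)$ and an integer $J\ge1$. Set
$$K=\lceil\log T\rceil+1,\qquad \delta'=\frac{\delta}{8TJ},\qquad \gamma_j=\min\Big\{\frac1{32},\ \Big(\frac32\Big)^j\frac\beta8\Big\},$$
so that $2T\le2^K<4T$. Calls at levels $k<K$ use $L_p$ and the tolerance $\alpha_k=1/(32K)$. Calls at level $K$ use $L_a$. Every call has confidence parameter $\delta'$.

- **(Initialize)** $P_0$ is the controller that stops immediately.
- **(Iterate $j=0,\ldots,J-1$)** Define $\nu_j$ by running $P_j$ on up to $2^j$ fresh episodes and keeping the first history at which it stops unfinished. If there is none, keep the last history. Let $C^{(j)}=\mathrm{Build}(\nu_j,K)$ with $\alpha_K=\gamma_j$, and set $P_{j+1}=P_j;C^{(j)}$.
- **(Output)** The policy $\sigma$ runs $P_J$ and uses $h_0$ for any remaining steps.

Drawing an unlabeled point in phase $j$ takes at most $2^j$ episodes and no queries. The only memory that these controllers need is the index of the current one-step controller.

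The number of labels used below level $K$ in one phase is
$$W=\sum_{k=0}^{K-1}2^{K-k}\,N_p\Big(\frac1{32K\,2^k},\delta'\Big)=O\Big(T\log^2T\,\big(d+\log(1/\delta')\big)\Big).\tag{4}$$
The estimate follows from (1). Checking a window twice as long costs twice as much, but there are half as many such windows.

**Proposition 1.** *The procedure above makes at most $JW+J\,N_a(\beta/(32T),\delta')$ queries. With probability at least $1-\delta+\delta'$, its output satisfies*
$$\Pr[\sigma\text{ makes a mistake}]\le\beta+2^{-J},\qquad \mathbb E[\text{number of mistakes of }\sigma]\le\beta+T2^{-J}.$$

The second bound is useful when mistakes are recoverable. Let $V_t^*$ and $Q_t^*$ be the expert's value functions, and suppose that $V_t^*(s)-Q_t^*(s,a)\le\mu$ for all $t,s,a$. The standard telescoping identity (see Ross et al., 2011) gives
$$V(\pi^*)-V(\sigma)=\sum_t\mathbb E_\sigma\big[V_t^*(s_t)-Q_t^*(s_t,a_t)\big]\le\mu\,\mathbb E[\text{number of mistakes of }\sigma].$$
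For $\epsilon\le\mu/2$, take $\beta=\epsilon/(2\mu)$ and $J=\lceil\log(T/\beta)\rceil$. Regret $\epsilon$ then costs $\tilde O\big(dT+N_a(\epsilon/(64\mu T),\delta')\big)$ queries. Even with a passive learner this is $\tilde O(d\mu T/\epsilon)$, which replaces $\log|H|$ by $d$ in the bound of Li and Zhang (2025), up to logarithms.

The proof uses two lemmas. The first shows that Build makes few mistakes and loses little progress.

**Lemma 1.** *Suppose that all calls made by $\mathrm{Build}(\nu,k)$ succeed, and let $C$ be its output. Let $u_0=0$ and $u_k=u_{k-1}+2\alpha_{k-1}+\alpha_k$. Every run of $C$ has length at most $2^k$. When $C$ is started from $\nu$,*

*(a) its expected number of mistakes is at most $\alpha_k$, and*

*(b) its expected length is at least $2^k(1-u_k)$.*

*Proof.* We use induction on $k$. For $k=0$ the length is exactly one. The controllers $\langle h\rangle$ and $\langle h_0\rangle$ take their only step in the same state, so (3) gives (a).

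Let $k\ge1$. Run $B=C_1;C_2$ from $\nu$, and regard the run of $C=B|h$ as an initial part of this run. Both have length at most $2^k$. Let $Z$ be the number of steps in the run of $B$ at which $h(s)\ne\pi^*(s)$. By (3), $\mathbb EZ\le\alpha_k$. Every action executed by $C$ equals $h(s)$, so $C$ makes at most $Z$ mistakes. This proves (a).

Within the run of $B$, the controller $C_1$ starts from $\nu$ and $C_2$ starts from $\nu C_1$. These are the distributions for which they were built. By induction, $B$ has expected length at least $2^k(1-u_{k-1})$, and it makes a mistake with probability at most $2\alpha_{k-1}$.

If $B$ makes no mistake and $Z=0$, then $h$ agrees with every action of $B$, and the runs of $B$ and $C$ coincide. The two runs therefore differ with probability at most $2\alpha_{k-1}+\alpha_k$. Their lengths differ by at most $2^k$, so the expected length of $C$ is at least
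$$2^k(1-u_{k-1})-2^k(2\alpha_{k-1}+\alpha_k)=2^k(1-u_k).\qquad\square$$

The losses in Lemma 1 add over the $O(\log T)$ levels rather than over the $T$ steps. This is why tolerances of order $1/\log T$ are enough. Next we show that each phase halves our bound on the probability of stopping early.

**Lemma 2.** *Suppose that all calls succeed. Let $p_j$ be the probability that $P_j$, run from the start of an episode, stops at an unfinished history. For $0\le j\le J$ we have $p_j\le2^{-j}$, and the expected number of mistakes of $P_j$ is at most $\sum_{i<j}2^{1-i}\gamma_i$.*

*Proof.* The case $j=0$ is immediate. Assume the claim for some $j<J$. Let $\rho_j$ be the law of the history at which $P_j$ stops, and put $m=2^j$. Let $f\ge0$ be a function on histories that vanishes on finished ones. Summing over the attempt at which an unfinished history first appears gives
$$\mathbb E_{\nu_j}f=\sum_{i=0}^{m-1}(1-p_j)^i\;\mathbb E_{\rho_j}f.$$
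Since $(1-p_j)^i\ge1-ip_j$ and $mp_j\le1$, the sum of the coefficients is at least $m/2$. Hence
$$\mathbb E_{\rho_j}f\le2^{1-j}\,\mathbb E_{\nu_j}f.\tag{5}$$

With our tolerances,
$$u_K\le3\sum_{k<K}\alpha_k+\gamma_j\le\frac3{32}+\frac1{32}=\frac18.$$
Let $Y\ge0$ be $2^K$ minus the length of the run of $C^{(j)}$ from $\nu_j$. Lemma 1(b) gives $\mathbb EY\le2^K/8$. If this run ends at an unfinished history, then its length is less than $T\le2^{K-1}$, so $Y>2^{K-1}$. By Markov's inequality, this has probability at most $1/4$.

Apply (5) with $f$ equal to the probability that $C^{(j)}$, started at the given history, stops unfinished. We obtain $p_{j+1}\le2^{1-j}/4=2^{-(j+1)}$.

Now apply (5) with $f$ equal to the expected number of mistakes of $C^{(j)}$ from the given history. This vanishes on finished histories, because idle steps are never mistakes. By Lemma 1(a), appending $C^{(j)}$ to $P_j$ adds at most $2^{1-j}\gamma_j$ expected mistakes. $\square$

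*Proof of Proposition 1.* Each phase makes $2^{K-k}$ calls at level $k$. The call at level $K$ has accuracy parameter $\gamma_j/2^K\ge\beta/(32T)$. This gives the query bound.

There are $J(2^{K+1}-1)\le8TJ-1$ calls in total. Given the outcomes of earlier calls, each call receives fresh i.i.d. points from a fixed distribution, so it fails with probability at most $\delta'$. All calls therefore succeed with probability at least $1-\delta+\delta'$.

On this event, Lemma 2 bounds the expected number of mistakes of $P_J$ by
$$\sum_{j<J}2^{1-j}\gamma_j\le\frac\beta4\sum_{j\ge0}\Big(\frac34\Big)^j=\beta.$$
The policy $\sigma$ resorts to $h_0$ with probability at most $2^{-J}$, and then makes at most $T$ further mistakes. Both bounds follow. $\square$

### 4.2 Stationary Policies

A stationary policy could be learned with one call to $L_a$ if unlabeled samples from $d_{\pi^*}$ were free. RAIL approximates this distribution by $T$ successive stationary policies, each of which must relearn the whole prefix. We can use $\sigma$ in place of the expert. For a target regret $\epsilon$, the stationary version of HAIL runs Section 4.1 with
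$$\beta=\frac{\epsilon}{3T},\qquad J=\lceil\log(3T/\epsilon)\rceil,$$
and returns $\hat\pi=L_a(\beta/T,\delta',d_\sigma)$. The following is our main result.

**Theorem 1.** *Let $L_a$ be any PAC i.i.d. active learner for $H$, and let $0<\epsilon\le T/2$. With probability at least $1-\delta$, HAIL returns a deterministic stationary policy $\hat\pi$ with $V(\hat\pi)\ge V(\pi^*)-\epsilon$. It makes at most*
$$O\Big(JT\log^2T\,\Big(d+\log\frac{TJ}{\delta}\Big)\Big)+(J+1)\cdot N_a\Big(\frac{\epsilon}{96T^2},\frac{\delta}{8TJ}\Big)$$
*queries, where $J=\lceil\log(3T/\epsilon)\rceil$. If $L_a$ always outputs a member of $H$, then $\hat\pi\in H$.*

Compared with the bound $T\cdot N_a(\epsilon/T^3,\delta/T)$ for RAIL, the number of accurate calls falls from $T$ to $O(\log(T/\epsilon))$, and their accuracy is relaxed by a factor of order $T$. The overhead of the reduction is polynomial. In particular, each unlabeled point takes at most $3T/\epsilon$ simulated episodes.

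To make the example from the introduction precise, let $\mathcal X$ consist of $[0,1]$ and $T$ further points. A hypothesis is a threshold on the interval and labels at most one of the further points positive. Here $d=2$ and $\mathfrak s=T+2$. Take $\epsilon=1$ and a small constant $\delta$.

By (2), the bounds for RAIL and for active forward training are $\Omega(T^2)$ whichever i.i.d. learner is used. The passive rate $dT^2/\epsilon$ is also of order $T^2$, and both $\log|H|$ and the eluder dimension are infinite. Theorem 1 and (2) give $\tilde O(T)$, and Section 5 shows that this is optimal up to logarithms.

The proof needs one more lemma, a variant of Lemma 1 of Judah et al. (2012).

**Lemma 3.** *Let $\sigma$ be a deterministic policy, possibly with memory, that makes a mistake with probability at most $\eta$. If a stationary policy $\pi$ satisfies $e(\pi,d_\sigma)\le\alpha$, then $V(\pi)\ge V(\pi^*)-T(\eta+T\alpha)$.*

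*Proof.* Let $G$ be the set of episodes in which every action is the one prescribed by all three of $\sigma$, $\pi$ and $\pi^*$. The three episode laws coincide on $G$, because they use the same transition kernels there.

An episode of $\sigma$ outside $G$ contains either a mistake of $\sigma$ or a state at which $\pi\ne\pi^*$. The expected number of such states is $T\,e(\pi,d_\sigma)$. So the complement of $G$ has probability at most $\eta+T\alpha$ under $\sigma$, and hence under all three policies.

The contributions of $G$ to $V(\pi^*)$ and $V(\pi)$ are equal, and total rewards lie in $[0,T]$. The claim follows. $\square$

*Proof of Theorem 1.* We have $\beta\le1/6$ and $2^{-J}\le\beta$. By Proposition 1 and a union bound with the last call, with probability at least $1-\delta$ the hypotheses of Lemma 3 hold with $\eta=2\beta$ and $\alpha=\beta/T$. The regret is then at most $3\beta T=\epsilon$. The query bound follows from Proposition 1 and (4), since $\beta/(32T)=\epsilon/(96T^2)$ and the last call has a larger accuracy parameter. $\square$

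### 4.3 Classes with Small Star Number

When $N_a$ is as small as $d\log(1/\alpha)$, the logarithms in Theorem 1 can outweigh its savings. The following simple combination of forward training, uniform exploration and Lemma 3 covers this case.

**Proposition 2.** *Let $1\le b\le T$ be an integer and let $n=\lceil T/b\rceil$. A stationary policy with regret at most $\epsilon$ can be learned, with probability at least $1-\delta$, using*
$$(n+1)\cdot N_a\Big(\frac{\epsilon}{2T^2|A|^{b-1}},\frac{\delta}{n+1}\Big)$$
*queries.*

*Proof.* Put $\alpha=\epsilon/(2T^2)$, and divide the horizon into $n$ blocks of lengths $b_i\le b$. Define $D_i$ by playing $h_1,\ldots,h_{i-1}$ in the earlier blocks, playing uniformly random actions in block $i$, and returning a uniformly chosen state of that block. Learn $h_i$ to accuracy $\alpha|A|^{1-b}$ on $D_i$.

Suppose that all calls succeed. The law of any state of block $i$ when $h_i$ is played is at most $|A|^{b-1}$ times its law under random actions. So $h_i$ makes at most $b_i\alpha$ mistakes in expectation, and the combined policy $\sigma$ makes a mistake with probability at most $T\alpha$. One more call, to accuracy $\alpha$ on $d_\sigma$, gives regret at most $2T^2\alpha=\epsilon$ by Lemma 3. A union bound over the $n+1$ calls completes the proof. $\square$

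With $b=1$, this relaxes the accuracy required by RAIL by a factor of $T/2$ at the price of one extra call. With $b=T$, two actions and constant $\delta$, (2) gives $O(\mathfrak s\,(T+\log(T/\epsilon)))$ queries, although exponentially many unlabeled points may be used. These bounds still multiply $T$ by the difficulty of the i.i.d. problem, which Theorem 1 avoids.

## 5 Lower Bounds

Let $M(T,\epsilon,\delta)$ be the least query budget with which some learner achieves regret at most $\epsilon$, with probability at least $1-\delta$, for every MDP, feature map into $\mathcal X$ and expert in $H$. The learner may output a randomized policy with memory. In both constructions below the dynamics do not depend on the expert, so simulation reveals nothing about it.

We first show that the i.i.d. term in Theorem 1 is needed for every class.

**Theorem 2.** *For every $H$, $0<\epsilon\le T/16$ and $0<\delta<1/2$,*
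$$M(T,\epsilon,\delta)\ge N_a^*(50\epsilon/T^2,\,2\delta).$$

*Proof.* We turn an imitation learner into an i.i.d. learner. Given $D$ and $\pi^*$, consider the MDP whose state at time $t$ is $(x_1,a_1,\ldots,a_{t-1},x_t)$, with features $x_t$ and with the $x_i$ drawn independently from $D$. The reward is 1 if $a_i=\pi^*(x_i)$ for all $i<t$, and 0 otherwise. Unlabeled draws from $D$ implement the simulator, and label queries implement action queries.

Suppose that the imitation learner returns a policy $\sigma$ with regret at most $\epsilon$. Let $m=\lfloor T/2\rfloor\ge T/3$, and let $q$ be the probability that $\sigma$ makes a mistake in its first $m$ steps. Such a mistake forfeits at least $T-m\ge T/2$ reward. Hence $q\le2\epsilon/T\le1/8$.

Define a random classifier $g$, using no labels, as follows. Draw the random seed of $\sigma$, draw $t$ uniformly from $\{1,\ldots,m\}$, and run $\sigma$ for $t-1$ steps. Let $g(x)$ be its next action if $x_t=x$. Let $E$ be the event that these $t-1$ steps contain no mistake, and put
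$$p(x)=\Pr[E\text{ and }g(x)\ne\pi^*(x)].$$
Then $\Pr[E^c]\le1/8$, and
$$\mathbb E_{x\sim D}\,p(x)=\frac1m\sum_{t=1}^m\Pr[\text{the first mistake is at step }t]=\frac qm.$$
So the set $\{x:p(x)>1/8\}$ has mass at most $8q/m\le48\epsilon/T^2$.

At any $x$ outside this set, $g$ is wrong with probability at most $1/4$. By Hoeffding's inequality, the plurality vote of $n$ independent copies of $g$ is wrong at such an $x$ with probability at most $e^{-n/8}$. Choose $n$ with $e^{-n/8}\le2\delta\epsilon/T^2$. By Markov's inequality, with probability at least $1-\delta$ the errors of the vote outside the set have mass at most $2\epsilon/T^2$.

The vote therefore has error at most $50\epsilon/T^2$, with overall probability at least $1-2\delta$. $\square$

For the other term, let $A=\{0,1\}$. We say that $H$ *shatters $r$ trees of depth $m$* if there are points $x_{i,w}$, indexed by $i\le r$ and binary strings $w$ of length less than $m$, with the following property. For all $\theta_1,\ldots,\theta_r\in\{0,1\}^m$, some $h_\theta\in H$ labels $x_{i,w}$ by the next bit of $\theta_i$ whenever $w$ is a proper prefix of $\theta_i$.

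For $r=1$, this says that the Littlestone dimension is at least $m$ (Littlestone, 1988). The class of $d$ independent thresholds on disjoint intervals has VC dimension $d$. By bisection, it shatters $d$ trees of every depth.

**Theorem 3.** *Let $T\ge16$, $\epsilon\le T/16$, $\delta\le1/2$ and $m=\lfloor T/2\rfloor$. If $H$ shatters $r$ trees of depth $m$, then $M(T,\epsilon,\delta)\ge rm/2$.*

*Proof.* The states are pairs $(i,w)$. An episode starts with $i$ uniform and $w$ empty, and each action is appended to $w$. The features are $x_{i,w}$ while $|w|<m$, and a fixed point afterwards. Draw $\theta$ uniformly and let the expert be $h_\theta$. The reward is 1 if $w$ and $\theta_i$ agree on their first $\min\{|w|,m\}$ bits, and 0 otherwise.

A policy with regret at most $T/16$ plays $\theta_i$ as its first $m$ actions with probability at least $7/8$. Hence, for at least $3r/4$ indices $i$, it does so with conditional probability greater than $1/2$. The policy determines $\theta_i$ for each such index. There are at most $2^r$ choices for this set of indices, so any one policy has regret at most $T/16$ for at most $2^{r+rm/4}$ values of $\theta$.

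Fix the randomness of the learner and of the simulator, which is independent of $\theta$. With $Q$ binary queries, the learner has at most $2^Q$ possible outputs. Averaging over this randomness, its success probability is at most $2^{Q+r-3rm/4}$. For this to be at least $1/2$ we need $Q\ge3rm/4-r-1$, which is at least $rm/2$ because $m\ge8$. $\square$

For $d$ independent thresholds we have $\mathfrak s=2d$. Theorem 3 and Proposition 2 thus give $M=\Theta(dT)$ for constant $\delta\le1/2$ and $2^{-T}\le\epsilon\le T/16$. For general classes we obtain the following.

**Corollary 1.** *Let $T\ge32$ and $0<\epsilon\le T/16$. If a binary class has VC dimension $d$, star number $\mathfrak s$ and Littlestone dimension at least $T/2$, then*
$$\Omega\Big(T+\min\Big\{\mathfrak s,\frac{T^2}{\epsilon}\Big\}\Big)\le M(T,\epsilon,1/8)\le\tilde O\Big(dT+\min\Big\{\mathfrak s,\frac{dT^2}{\epsilon}\Big\}\Big).$$

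*Proof.* The upper bound is Theorem 1 combined with (2). For the lower bound, take the larger of Theorem 3 with $r=1$ and Theorem 2. The lower bound in (2) applies to the latter because $50\epsilon/T^2<1/9$ and $2\delta=1/4$. $\square$

## 6 Summary

We gave a reduction from active imitation learning to i.i.d. active learning whose cost, up to logarithms, is the sum of $dT$ and the i.i.d. label complexity at accuracy of order $\epsilon/T^2$. It returns a stationary policy and needs neither resets nor an online learner. We also proved lower bounds for both terms. Together these determine the minimax label complexity, up to logarithms, for binary classes of bounded VC dimension and Littlestone dimension at least $T/2$. The exact logarithmic factors, the best replacement for $dT$ for each individual class, and the agnostic case are not settled here.
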